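# Exact Algorithms for Flight Planning with Free Climb Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Flight Planning Problem asks for a trajectory of least fuel consumption through an airway network. Blanco, Borndörfer, and Maristany de las Casas traced its NP-hardness to climbs that are possible only below a certain weight. We keep these weight limits, but let climbs and descents start anywhere and continue past waypoints. Performance tables are piecewise linear, and every segment is open on every flight level. For wind that depends on position and altitude but not on time, and an aircraft that climbs level by level, we compute a jointly optimal route and step-climb profile in polynomial time. If it never pays to reverse a level change immediately, the same holds for the optimum over all vertical profiles. For wind that is piecewise constant in time, we compute the best trajectory with at most $k$ level changes in time $N^{O(k)}$, where $N$ is the input size. This last problem is NP-hard for unbounded $k$, and time $N^{o(k)}$ would contradict the Exponential Time Hypothesis.

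**2012 ACM Subject Classification** Mathematics of computing → Graph algorithms; Mathematics of computing → Combinatorial optimization

**Keywords and phrases** flight planning, vertical profile, time-dependent shortest paths, exact algorithms

## 1 Introduction

The Flight Planning Problem (FPP) consists of choosing a horizontal route through an airway network and a vertical profile along it, so that as little fuel as possible is burned. The two choices interact. The best route depends on the wind, and the wind depends on the altitude. The altitudes that the aircraft can reach depend on its weight, and hence on the route flown so far.

In the model of Blanco, Borndörfer, and Maristany de las Casas [2], a climb or descent begins at a waypoint and is completed on the following segment. We call this the *waypoint rule*. An aircraft that arrives slightly too heavy misses its chance to climb, so it can pay to waste exactly the right amount of fuel beforehand. This is the source of the NP-hardness argument in [2]. The same paper introduces the *idealized vertical profile*, the best way to fly a given distance in still air, and uses its cost as an A* potential. That relaxation drops the network, the wind, and the waypoint rule at once. We ask what happens if only the waypoint rule is dropped.

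The literature offers an exact polynomial algorithm at constant altitude, where the problem becomes a time-dependent shortest path problem that has the FIFO property under conditions on the wind [1]. Once the altitude varies, this property fails [11], and non-FIFO problems without waiting are NP-hard in general [18]. One common approach optimizes the horizontal and the vertical component one after the other [10, 14]. Another runs a label-setting search on a three-dimensional graph [2, 12]. Neither guarantees an optimal trajectory.

We show that the problem with *free climb points* can be solved exactly. Throughout, performance tables are piecewise linear and all segments are open on all levels.

1. In steady wind, that is, wind that does not depend on time, the best trajectory with a prescribed sequence of level changes can be computed in polynomial time (Theorem 6). For an aircraft that moves between adjacent levels, this gives the best step-climb trajectory (Corollary 7).
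2. If, in addition, an immediate reversal of a level change is never better than cruising, the best trajectory over all profiles can be computed in polynomial time (Theorem 9).
3. If the wind is piecewise constant in time, the best trajectory with at most $k$ level changes can be computed in time $N^{O(k)}$ (Theorem 12).

The second result becomes an NP-hard problem if the waypoint rule is restored, if reversals may pay, or if the wind changes a single time (Theorem 2). To our knowledge, these are the first exact polynomial algorithms for a model that combines a network, altitude-dependent wind, weight-dependent performance, and climb limits.

The starting point is to describe a profile in terms of the fuel burned instead of the position. For a fixed profile, the best route is then an earliest arrival path in the two-dimensional network. What remains is a nonconvex problem with one real variable per level change. In steady wind, we show that one label per waypoint and cruise phase cuts the fuel range into polynomially many intervals, on each of which the farthest reachable positions are convex functions.

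Section 2 defines the problem and proves the hardness results. Section 3 treats steady wind and Section 4 time-dependent wind.

## 2 The Flight Planning Problem with Free Climb Points

The airway network is a directed graph $G=(V,E)$ of waypoints and segments, with distinct airports $v^{DEP},v^{DEST}\in V$. Parallel segments are allowed, and all waypoints are reachable from $v^{DEP}$. A *point* is a pair $(e,\xi)$ with $e\in E$ and $\xi\in[0,1]$, where $(e,0)$ is identified with the tail of $e$ and $(e,1)$ with its head.

The flight levels are $H=\{0,\dots,L\}$, and both airports lie on level $0$. There is a set $A$ of *maneuvers*, each of which is a climb or descent from one level to another. We write $u$ for the fuel burned so far, which determines the weight, and $U$ for the fuel available.

► **Assumption 1.** *All data are rational. The functions $\Phi_h,\mu_a,\rho_a$ below are continuous and piecewise linear on $[0,\infty)$, with finitely many pieces.*

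- i) *A cruise on level $h$ from $u$ to $u'$ lasts $\Phi_h(u')-\Phi_h(u)$, where $\Phi_h$ is strictly increasing.*
- ii) *A maneuver $a$ can start at $u$ if and only if $u\ge\lambda_a$, where $\lambda_a\ge 0$ is its limit. It then lasts $\rho_a(u)>0$ and ends at $\mu_a(u)>u$, where $\mu_a$ is strictly increasing.*
- iii) *In a phase of type $p\in H\cup A$, the position $\xi$ on segment $e$ grows at the rate $g_p(e,t)>0$. This is a step function of the time $t\in\mathbb R$ with finitely many steps.*

Thus the wind acts through the ground speed. It is *steady* if no $g_p(e,t)$ depends on $t$. We denote the input size by $N$. The set $B$ consists of $0$, $U$, all limits, and all breakpoints of the functions in i) and ii).

A *shape* is a sequence $(h_0,a_1,h_1,\dots,a_k,h_k)$ in which $a_j$ leads from level $h_{j-1}$ to level $h_j$. Unless stated otherwise, $h_0=0$. A *profile* of this shape consists of numbers $u_1,\dots,u_{k+1}$ with

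$$u_1\ge0,\qquad u_j\ge\lambda_{a_j},\qquad \mu_{a_j}(u_j)\le u_{j+1}\qquad(1\le j\le k).$$

Cruise $0$ runs from $0$ to $u_1$, maneuver $j$ starts at $u_j$, and cruise $j$ runs from $\mu_{a_j}(u_j)$ to $u_{j+1}$. Cruises may be empty. The *consumption* is $u_{k+1}$. The flight departs at time $0$, so the profile determines when each of its $2k+1$ phases ends.

► **Definition 1.** *A* trajectory *consists of a profile that ends on level $0$ and a walk from $v^{DEP}$ to $v^{DEST}$, which is flown at the speeds $g_p$. It is* feasible *if its consumption is at most $U$ and the walk is completed no later than the profile. The* FPP with free climb points *is to find a feasible trajectory of minimum consumption, or to decide that none exists.*

If the walk is completed early, the rest of the profile is flown over the destination and is charged in full. A similar convention is used for short distances in [2, Definition 3]. At the end of Section 3.4 we give conditions under which it is not needed.

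An aircraft is *layered* if $A$ consists of one climb and one descent between each pair of adjacent levels. A long climb is then a series of maneuvers separated by empty cruises, each with its own wind. A *step-climb* trajectory visits the levels $0,1,\dots,h,\dots,1,0$ for some $h$. A *spike* is a maneuver from $h$ to $h'$ that is followed, after an empty cruise, by the maneuver back to $h$.

► **Assumption 2.** *The aircraft is layered and the wind is steady. If a spike from level $h$ starts at $u$ and ends at $u'$, then every point that can be reached from a point $q$ during the spike can also be reached from $q$ during a cruise on level $h$ from $u$ to $u'$.*

For a spike $a,a'$, it suffices that

$$\rho_a(u)\max_e\frac{g_a(e)}{g_h(e)}+\rho_{a'}(\mu_a(u))\max_e\frac{g_{a'}(e)}{g_h(e)}\le\Phi_h(u')-\Phi_h(u),$$

which can be checked on the tables. The assumption still allows an optimal flight to go up and down many times in search of good wind. Among our algorithms, only the one in Section 3.4 uses it.

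► **Theorem 2.** *Deciding whether a feasible trajectory exists is NP-hard for layered aircraft in each of the following cases.*

- i) *There is no wind and Assumption 2 holds, but maneuvers must start at waypoints.*
- ii) *There is no wind, all limits are zero, and $G$ is a single segment, but Assumption 2 may fail.*
- iii) *All limits are zero and $G$ is a path. The wind changes once and alters the speeds by at most a fixed fraction $\varepsilon\in(0,1)$.*

*Case iii) holds with and without the restriction to step-climbs. In this case, the problem with at most $k$ maneuvers has no $N^{o(k)}$ algorithm unless the Exponential Time Hypothesis (ETH) fails.*

**Proof.** We specify segments by their lengths and speeds in length per time.

**Case i).** This is the mechanism of [2, Theorem 2]. Take a Subset Sum instance $s_1,\dots,s_r$ with target $\sigma$, and let $C>\sum_i s_i$. The network is a chain of $r$ pairs of parallel segments of lengths $C$ and $C+s_i$, followed by segments of lengths $2\sigma+6$ and $1$. All speeds are $1$. Cruising burns $1$ per unit length on level $0$ and $1/2$ on level $1$. The climb lasts $1$, burns $2$, and has limit $rC+\sigma$. The descent lasts $1$, burns $1/2$, and has limit $0$. Assumption 2 holds. Set $U=rC+2\sigma+5$.

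The limit forbids a climb before the end of the chain. Flying the long segment on level $0$ exceeds $U$. Hence the climb starts at the end of the chain, after a subset with sum $s\ge\sigma$ has been chosen. The least total consumption is then $rC+s+\sigma+5$, which is at most $U$ exactly if $s=\sigma$.

**Case ii).** It is NP-hard to decide whether $\sigma$ is a nonnegative integer combination of $s_1,\dots,s_r$ [5]. Let $S=\sigma+\sum_i s_i$, let $d_i=2s_i$ for $i\le r$, and let $d_{r+1}=2S+1$. All speeds are $1$. Both maneuvers between levels $i-1$ and $i$ last $d_i$. Climbs, cruises, and descents burn $3/2$, $5/4$, and $1/2$ per unit time. The segment has length $U=2(4S+1)$.

If a profile climbs $n_i$ times from $i-1$ to $i$, its maneuvers last and burn $2\sum_i n_id_i$ in total. It is therefore feasible exactly if all cruises are empty and $\sum_i n_id_i=4S+1$. By parity and size, this forces $n_{r+1}=1$, and hence $n_i\ge1$ for all $i$. The equation becomes $\sum_{i\le r}(n_i-1)s_i=\sigma$. Every such choice of the $n_i$ is realized by a shape.

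**Case iii).** Given lists $S_1,\dots,S_k\subseteq\{0,\dots,W\}$ and a target $\sigma\le kW$, we ask for numbers $s_j\in S_j$ with sum $\sigma$. This contains Subset Sum. Under ETH, it cannot be solved in time $r^{o(k)}$ for lists of $r$ numbers with $O(k\log r)$ bits [16].

Let $C=2kW+2$, $\eta=\varepsilon/4$, and $\tau_j=1+j/k$ for $0\le j\le k$. The path has length $\Lambda=(k+2)C+k$. In still air, a phase of *pace* $\tau$ needs time $\tau$ and fuel $1-\eta\tau$ per unit length. A cruise on level $j$ has pace $\tau_j$. Both maneuvers between $j-1$ and $j$ have pace $\tau_{j-1}$ and cover length $1$ in still air.

The climb to level $j$ has the *windows* $[jC+2s,\,jC+2s+1]$ for $s\in S_j$. The descent from level $j$ has the single window $[d_j,d_j+1]$, where $d_j=\Lambda-j$. The waypoints are $0$ and the ends of the windows. Put

$$c_j=d_j-jC-1,\qquad t^*=\Lambda+\frac1k\Big(\sum_{j=1}^k c_j-2\sigma\Big),\qquad U=\Lambda-\eta t^*,$$

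and note that $c_j\ge 2C-1>2\sigma$. A speed is multiplied by $1-\varepsilon$ if $t>t^*$, or if it belongs to a maneuver outside its windows.

Consider a feasible trajectory with consumption $u$ and duration $\theta$. In still air its profile would cover $u+\eta\theta$. The distance lost to wind or to an early arrival is therefore

$$u+\eta\theta-\Lambda\le\eta(\theta-t^*).$$

Still-air speeds are at least $1/2$, so this loss is also at least $2\eta\max\{0,\theta-t^*\}$. Hence $\theta=t^*$ and nothing is lost. Each maneuver thus covers exactly one of its windows. All climb windows precede all descent windows, so the trajectory is a step-climb to some level $i$. Its duration is

$$\Lambda+\frac1k\sum_{j\le i}(c_j-2s_j)\qquad\text{with } s_j\in S_j.$$

This equals $t^*$ exactly if $i=k$ and $\sum_j s_j=\sigma$. Conversely, such numbers give a step-climb with $2k$ maneuvers, duration $t^*$, and consumption $U$. ◀

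## 3 An Exact Algorithm for Steady Wind

### 3.1 The state of the art

Label-setting algorithms such as those in [2, 12] evaluate a maneuver from a known waypoint at a known weight. With free climb points, there is a continuum of starts. Moreover, the end point of a maneuver need not depend monotonically on its start, since a lighter aircraft climbs faster and covers less ground.

We propagate sets of reachable points, in the spirit of the continuous Dijkstra method [13]. Foschini, Hershberger, and Suri [4] showed that arrival functions in piecewise linear FIFO networks can have superpolynomially many pieces, and that one can nevertheless optimize over a single departure time, because they are concave between polynomially many events. We establish a property of this kind for any number of consecutive decisions.

### 3.2 Basic framework

The first observations hold for arbitrary wind. A *slack flight* follows a profile and a walk from $v^{DEP}$, at any rate between $0$ and $g_p(e,t)$. In particular, it may stop while the profile continues. Slack flights are only a device for the proofs.

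► **Lemma 3.** *If a slack flight with a given profile reaches $v^{DEST}$, then so does a flight at full speed along a simple path, with the same profile. The path can be found by one run of Dijkstra's algorithm on $G$.*

**Proof.** Continue the last phase indefinitely. The profile fixes the phase type at every time, so each segment has a positive speed that depends on time only. The exit time at full speed is an increasing function of the entry time, as in [17], and no slack flight exits earlier. In such a FIFO network, waiting and cycles do not help, and Dijkstra's algorithm finds an earliest arrival path [3, 15]. ◀

Let $T_p(v,v';t)$ be the earliest arrival time at $v'$ when leaving $v$ at time $t$ with the speeds $g_p$. Consider a profile whose phases have types $p_1,\dots,p_K$ and end at times $\theta_1,\dots,\theta_K$. Put $\theta_0=0$ and $I_i(e;t,t')=\int_t^{t'}g_{p_i}(e,s)\,ds$.

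A slack flight with this profile can end at $q$ if and only if there are points $(e_i,\xi_i)$ with $(e_0,\xi_0)=v^{DEP}$ and $(e_K,\xi_K)=q$ such that each phase $i$ satisfies one of two conditions. Either it stays on one segment,

$$e_{i-1}=e_i,\qquad 0\le\xi_i-\xi_{i-1}\le I_i(e_i;\theta_{i-1},\theta_i),\tag{1}$$

or there are times $\theta_{i-1}\le t_i\le t_i'\le\theta_i$ at which it leaves $e_{i-1}$ and enters $e_i$:

$$\begin{gathered}1-\xi_{i-1}\le I_i(e_{i-1};\theta_{i-1},t_i),\qquad \xi_i\le I_i(e_i;t_i',\theta_i),\\ t_i'\ge T_{p_i}(\operatorname{head}e_{i-1},\operatorname{tail}e_i;t_i).\end{gathered}\tag{2}$$

For the rest of Section 3, the wind is steady.

► **Lemma 4.** *Fix a shape with $k$ maneuvers. The pairs of consumption and end point of its slack flights form a closed set. The least consumption for a given waypoint has encoding length polynomial in $N$ and $k$. The farthest position on a segment at a given consumption $u$, if the head is not reachable, has encoding length polynomial in $N$, $k$, and the encoding length of $u$. All of this remains true if the last cruise must be empty.*

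**Proof.** Fix the segments $e_i$, the choices between (1) and (2), and an interval between consecutive elements of $B\cup\{\infty\}$ for each $u_j$ and $\mu_{a_j}(u_j)$. In steady wind, $T_p(v,v';t)-t$ is a static shortest path distance. All conditions are therefore linear, with $O(k)$ variables and coefficients of polynomial length. The set in question is a finite union of projections of such polyhedra, and each extreme value is the optimum of a linear program over one of them. ◀

We now fix a shape and put all of its phases on a common scale. Let $\psi_0(y)=y$ and $\psi_j=\mu_{a_j}\circ\psi_{j-1}$. During cruise $j$, we call $y=\psi_j^{-1}(u)$ the *clock*. The clock has the same value before and after a maneuver. Writing $u_j=\psi_{j-1}(y_j)$, profiles correspond to sequences

$$0\le y_1\le\dots\le y_{k+1}\qquad\text{with}\qquad y_j\ge\underline y_j\quad(1\le j\le k).$$

Here $\underline y_0=0$, and $\underline y_j$ is the least $y\ge\underline y_{j-1}$ with $\psi_{j-1}(y)\ge\lambda_{a_j}$. Since $\psi_k(y)\ge y$, we consider only clocks up to $U$, and we may assume $\underline y_k\le U$.

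Put $r_j=\rho_{a_j}\circ\psi_{j-1}$ and $\varphi_j=\Phi_{h_j}\circ\psi_j$, and abbreviate the speeds by $\alpha_j=g_{a_j}$ and $\beta_j=g_{h_j}$. We add a dummy maneuver $0$ with $r_0=0$ and $\alpha_0=\beta_0$. Starting from $R_{-1}(y)=\{v^{DEP}\}$, define for $y\ge\underline y_j$:

- $M_j(y)$ is the set of points reachable from $R_{j-1}(y)$ within time $r_j(y)$ at the speeds $\alpha_j$.
- $R_j(y)$ is the union, over $z\in[\underline y_j,y]$, of the sets of points reachable from $M_j(z)$ within time $\varphi_j(y)-\varphi_j(z)$ at the speeds $\beta_j$.

These are the possible positions of slack flights at clock $y$, at the end of maneuver $j$ and during cruise $j$, respectively. We have $R_{j-1}(y)\subseteq M_j(y)\subseteq R_j(y)$. The set $R_j(y)$ grows with $y$, but $M_j(y)$ need not. Define the *labels*

$$\ell_j(v)=\min\{y: v\in R_j(y)\},\qquad b_j(v)=\min\{y: v\in M_j(y)\},$$

with $\min\emptyset=\infty$. The minima exist by Lemma 4, and $\ell_j(v)\le b_j(v)$.

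If one of these sets contains an interior point of a segment, it contains the part of the segment behind that point, including the tail. A segment whose tail is in the set and whose head is not is a *frontier segment*. Its *lead* is its largest position in the set.

For $v\notin R_{j-1}(y)$, the time needed to reach $v$ from $R_{j-1}(y)$ during maneuver $j$ is

$$D_j(v,y)=\min_f\Big(\frac{1-x_{j-1}(f,y)}{\alpha_j(f)}+\operatorname{dist}_j(\operatorname{head}f,v)\Big).\tag{3}$$

Here $f$ ranges over the frontier segments of $R_{j-1}(y)$, their leads are $x_{j-1}(f,y)$, and $\operatorname{dist}_j$ refers to the lengths $1/\alpha_j$. To see (3), take on a route to $v$ the last segment whose tail is in $R_{j-1}(y)$.

Let $e=(v,v')$. For $\underline y_j\le y<b_j(v')$, let $m_j(e,y)\in[0,1)$ be the lead of $e$ in $M_j(y)$ if $v\in M_j(y)$, and $0$ otherwise. Then

$$m_j(e,y)=\begin{cases}x_{j-1}(e,y)+\alpha_j(e)\,r_j(y)&\text{if }v\in R_{j-1}(y),\\ \alpha_j(e)\max\{0,\,r_j(y)-D_j(v,y)\}&\text{otherwise.}\end{cases}\tag{4}$$

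By the closedness in Lemma 4, $m_j(e,\cdot)$ is upper semicontinuous. For $\ell_j(v)\le y<b_j(v')$, put

$$x_j(e,y)=\sup_{\ell_j(v)\le z\le y}\Big(m_j(e,z)+\beta_j(e)\big(\varphi_j(y)-\varphi_j(z)\big)\Big).\tag{5}$$

By upper semicontinuity, the supremum is attained.

*A slack flight can arrive along $e$ at position $\xi\in(0,1]$ by clock $y$ of cruise $j$ if and only if $\xi\le x_j(e,y)$.* Indeed, for every $z$ in (5), the point $(e,m_j(e,z))$ lies in $R_j(z)$, and the cruise can be continued from there. Conversely, such a flight either ends maneuver $j$ in the interior of $e$, or is at $v$ at some moment of cruise $j$. In both cases the clock $z$ at that moment is at least $\ell_j(v)$, and the position is at most $m_j(e,z)$.

In particular, $x_j(e,y)$ is the lead of $e$ in $R_j(y)$ whenever $e$ is a frontier segment. This agrees with the notation in (3), where $x_{-1}=0$.

Let $Z_{-1}$ consist of $0$, $U$, and all $y\in[0,U]$ with $\psi_j(y)\in B$ for some $j$. It contains all $\underline y_j$, and all $r_j$ and $\varphi_j$ are affine between its consecutive elements. Let

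$$Z_j=Z_{j-1}\cup\{\ell_j(v): v\in V,\ \ell_j(v)<\infty\}.$$

Then $|Z_k|\le(k+1)(|B|+|V|)+2$. A *cell* of $Z_j$ is an interval $[c,c')$ between consecutive elements. The set $R_j(y)\cap V$ is constant on each cell of $Z_j$.

► **Proposition 5.** *Let $0\le j\le k$ and $e=(v,v')$. For clocks in $[\underline y_j,U]$, the following holds.*

- i) *On each cell of $Z_{j-1}$, the function $m_j(e,\cdot)$ is convex where it is defined. So is $r_j-D_j(w,\cdot)$, for every waypoint $w$ that lies outside $R_{j-1}$ on that cell.*
- ii) *The supremum in (5) is attained at some $z\in\{\ell_j(v),y\}\cup Z_{j-1}$.*
- iii) *The function $x_j(e,\cdot)$ is convex on each cell of $Z_j$ on which $e$ is a frontier segment of $R_j$.*

**Proof.** We use induction on $j$. Statement iii) is trivial for $j=-1$.

On a cell of $Z_{j-1}$, the frontier segments in (3) do not change, and their leads are convex by induction. Hence $D_j(w,\cdot)$ is a minimum of concave functions and is concave. The function $r_j$ is affine on the cell, and the case that applies in (4) does not change. This proves i).

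For ii), let $F(z)=m_j(e,z)-\beta_j(e)\varphi_j(z)$. Cut $[\ell_j(v),y]$ at the elements of $Z_{j-1}$, and let $[c,c']$ be one of the resulting intervals. By i), $F$ is convex on $[c,c')$. Together with upper semicontinuity, this gives

$$\sup_{[c,c')}F\le\max\Big\{F(c),\ \limsup_{z\uparrow c'}F(z)\Big\}\le\max\{F(c),F(c')\}.$$

For iii), let $y$ range over the cell. The set $\{\ell_j(v)\}\cup(Z_{j-1}\cap[\ell_j(v),y])$ does not change, and each of its elements contributes an affine function of $y$ to (5). The choice $z=y$ contributes the convex function $m_j(e,y)$. By ii), $x_j(e,\cdot)$ is the maximum of these functions. ◀

A waypoint can enter and leave $M_j(y)$ many times as $y$ grows. Cutting at all these events could multiply the number of cells with every maneuver. Proposition 5 shows that only the first entry into $R_j(y)$ has to be recorded.

### 3.3 Calculation of the labels

► **Theorem 6.** *Under Assumption 1 and in steady wind, an optimal trajectory of a given shape with $k$ maneuvers can be computed in time polynomial in $N$ and $k$. The same holds for all labels, and for the frontier segments and leads of $R_k(y)$ at any clock $y$ of polynomial encoding length.*

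■ **Algorithm 1** Label calculation.

**Require:** an instance with steady wind, a shape with $k$ maneuvers.

```
1: Compute the clock maps and the set Z_{-1}
2: for j = 0, ..., k do
3:    for each waypoint v, scan Z_{j-1} and then bisect to find b_j(v)
4:    Compute ℓ_j from (6) by Dijkstra's algorithm, with initial keys b_j
5:    Form Z_j and store m_j(e,z) for all e and z in Z_j, where defined
6: end for
7: return ψ_k(ℓ_k(v^DEST)), or "infeasible" if this exceeds U
```

**Proof.** We go through Algorithm 1. Suppose that all rounds before round $j$ are complete.

*Evaluation.* Given a rational $y\ge\underline y_j$, we pass through $i=0,\dots,j$. From the leads of $R_{i-1}(y)$, one static Dijkstra run gives $D_i(\cdot,y)$ by (3). This determines $M_i(y)\cap V$ and, by (4), the values $m_i(e,y)$. If $i<j$, the labels $\ell_i$ give the frontier segments of $R_i(y)$. Their leads follow from Proposition 5 ii), using the stored values and $m_i(e,y)$. So we can evaluate $M_j(y)\cap V$ and $m_j(\cdot,y)$ with $j+1$ Dijkstra runs on $G$.

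*Line 3.* If $v\in M_j(\underline y_j)$, then $b_j(v)=\underline y_j$. Otherwise, consider any cell $[c,c')$ of $Z_{j-1}$ with $c\ge\underline y_j$ and $v\notin M_j(c)$. On this cell, $v\notin R_{j-1}(y)$, and $v\in M_j(y)$ holds exactly if $r_j(y)-D_j(v,y)\ge0$. This function is convex and is negative at $c$. By closedness, the set

$$\{y\in[c,c']:v\in M_j(y)\}$$

is therefore empty or an interval $[b,c']$. We find the first $c'\in Z_{j-1}$ with $c'>\underline y_j$ and $v\in M_j(c')$. If there is none, $b_j(v)=\infty$. Otherwise we bisect in the cell preceding $c'$. By Lemma 4, polynomially many steps followed by continued fraction rounding [6] give $b_j(v)$ exactly.

*Line 4.* For $e=(v,v')$ with $\ell_j(v)<b_j(v')$, let

$$\kappa(e)=\min_z\ \varphi_j^{-1}\Big(\varphi_j(z)+\frac{1-m_j(e,z)}{\beta_j(e)}\Big),$$

where $z$ ranges over $\{\ell_j(v)\}\cup\big(Z_{j-1}\cap[\ell_j(v),b_j(v'))\big)$. Set $\kappa(e)=\infty$ for all other segments, and whenever the value exceeds $U$. We claim that

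$$\ell_j(v')=\min\Big\{b_j(v'),\ \min_{e=(v,v')}\kappa(e)\Big\}.\tag{6}$$

Every finite term on the right is a clock at which $v'$ can be reached. Conversely, let $y=\ell_j(v')<b_j(v')$. Some flight arrives at $v'$ by clock $y$ along a segment $e$, so $x_j(e,y)\ge1$. Since $m_j(e,y)<1$, Proposition 5 ii) gives a maximizer $z$ in the range used for $\kappa(e)$. Hence $\kappa(e)\le y$, which proves (6).

A value $\kappa(e)$ can be computed as soon as $\ell_j(v)$ is known, and it is strictly larger than $\ell_j(v)$. Dijkstra's algorithm therefore settles the labels in increasing order.

There are polynomially many evaluations. By Lemma 4, all labels and all stored values have polynomial encoding length, so no growth builds up from round to round. Tracing back the terms that attain the extrema in (3)–(6) gives the clocks $y_k,\dots,y_1$ of an optimal profile. Lemma 3 then gives the route. ◀

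► **Corollary 7.** *Under Assumption 1, for a layered aircraft in steady wind, an optimal step-climb trajectory can be computed in polynomial time.*

**Proof.** There are $|H|$ step-climb shapes, each with fewer than $2|H|$ maneuvers. ◀

### 3.4 Arbitrary vertical profiles

We now optimize over all shapes, under Assumption 2. A *state* $(h,u,q)$ consists of a level, a fuel value $u\le U$, and a point. It is *reachable* if a slack flight ends in it. It is *special* if it is reachable and $q\in V$ or $u\in B$. Each maneuver burns at least some fixed positive amount, so only finitely many shapes occur. By Lemma 4, the set of reachable states is closed.

► **Lemma 8.** *Every reachable state $S=(h,u,q)$ with $u>0$ can be reached from a special state with smaller fuel value by a slack flight whose sequence of levels changes direction at most once.*

**Proof.** Consider all slack flights to $S$ from special states with fuel below $u$. The departure state $(0,0,v^{DEP})$ is special, so there is one. Choose one with the fewest maneuvers and, subject to this, the fewest nonempty cruises. It has no spike, since Assumption 2 would let us replace the spike by a cruise.

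Call the states at which a cruise begins or ends *junctions*. In a minimal flight, no junction with fuel strictly between that of the start and that of $S$ is special. Otherwise we could start there and save a maneuver or a nonempty cruise.

Suppose that there are two nonempty cruises, and take two consecutive ones. They are separated by a block of maneuvers. Keep the flight before the first cruise and after the second cruise fixed, and let $q_1$ and $q_2$ be the points at which the part in between begins and ends. Now shift the fuel value at which the block starts by $\delta$.

No junction of the block has its fuel value in $B$. Let $J$ be the maximal closed interval around $\delta=0$ on which both cruises have nonnegative length and each of these fuel values stays between the same two elements of $B$. For $\delta\in J$, all limits are respected and all phase durations are affine in $\delta$. At an endpoint of $J$, a cruise is empty or a junction of the block has its fuel value in $B$. If the flight does not move between $q_1$ and $q_2$, such an endpoint already contradicts minimality.

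Otherwise, take the route from $q_1$ to $q_2$ and prolong its last segment indefinitely, with the same speeds. Let $P(\delta)$ be the position along this route at the end of the second cruise, when we fly from $q_1$ at full speed. The function $P$ is continuous, and $P(0)$ is at or beyond $q_2$. Let $\delta^*$ be the largest maximizer of $P$ on $J$. Flying with $\delta^*$ and stopping at $q_2$ gives a slack flight to $S$ with no more maneuvers and no more nonempty cruises.

By minimality, $\delta^*$ is not an endpoint of $J$, and no junction of the block lies at a waypoint of the prolonged route. So near $\delta^*$, every phase ends on a fixed segment, and $P$ is affine. An affine function has no largest maximizer in the interior of an interval, which is a contradiction.

Hence there is at most one nonempty cruise. As there is no spike, the direction can change only at that cruise. ◀

► **Theorem 9.** *Under Assumptions 1 and 2, the FPP with free climb points can be solved in polynomial time, with no restriction on the shape.*

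**Proof.** Let $R(h,u)$ be the set of points $q$ such that $(h,u,q)$ is reachable with some shape. Call a reachable state $(h,u,q)$ an *anchor* in either of two cases:

- (a) $q$ is a waypoint and $u$ is minimal with $q\in R(h,u)$.
- (b) $u\in B$, and $q=(e,\xi)$, where $e$ is a frontier segment of $R(h,u)$ with lead $\xi>0$.

There are at most $\nu=|H|(|V|+|E||B|)$ anchors. If the instance is feasible, the optimum is the fuel value of the anchor at $v^{DEST}$ on level $0$. An *extension* of a shape appends a possibly empty sequence of maneuvers that changes direction at most once. A shape has at most $|H|^2$ extensions, each adding fewer than $2|H|$ maneuvers.

We claim that *for every anchor $S=(h,u,q)$ with $u>0$, there is an anchor $S''$ with smaller fuel value such that every shape that reaches $S''$ has an extension that reaches $S$.* Let $S'=(h',u',q')$ be the special state given by Lemma 8.

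**Case 1:** $q'$ is a waypoint. Let $S''$ be the anchor of type (a) for $h'$ and $q'$. A shape that reaches $S''$ also reaches $S'$, by stopping at $q'$ and prolonging the last cruise.

In the other cases, $u'\in B$ and $q'$ is an interior point of a segment $e$ with head $w$.

**Case 2:** $w\notin R(h',u')$. Let $S''$ be the anchor of type (b) for $h'$, $u'$, and $e$. A shape that reaches $S''$ also reaches $S'$, by stopping early.

**Case 3:** $w\in R(h',u')$. Let $S''$ be the anchor of type (a) for $h'$ and $w$. From $S''$, we can stay at $w$, cruise until $u'$, and then follow the profile of the flight from $S'$ to $S$. In particular $w\in R(h,u)$, so the anchor $S$ does not lie in the interior of $e$. The flight from $S'$ to $S$ therefore visits $w$, and we join it there.

This proves the claim. The algorithm starts with the set $\Sigma_0$ that contains only the shape without maneuvers. To obtain $\Sigma_{i+1}$, it applies Theorem 6 to all extensions of the shapes in $\Sigma_i$. For each level $h$, it keeps the following among the extensions that end on $h$, where they exist:

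- for each waypoint, one that reaches it with the least fuel;
- for each $u\in B\cap[0,U]$ and each segment $e$, one in which $e$ is a frontier segment at fuel $u$ with the largest lead.

If some extension reaches an anchor, then so does one that is kept. Order the anchors by fuel value. The first is the departure state. By the claim and induction, each of the first $i+1$ anchors is reached by a shape in $\Sigma_i$. So $\Sigma_\nu$ contains an optimal shape. There are $\nu$ rounds with at most $\nu|H|^2$ calls each, and every shape has fewer than $2\nu|H|$ maneuvers. ◀

Suppose in addition that all descents have limit zero. Replace the spikes of an optimal profile by cruises, and compute a route by Lemma 3. Only descents follow the last nonempty cruise. If the aircraft arrived early, we could shorten this cruise slightly and save fuel. The resulting trajectory therefore follows a simple path and reaches the destination exactly when its profile ends.

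## 4 Time-Dependent Wind

When the wind changes, time and fuel must be tracked separately. By Theorem 2, we have to expect the number of maneuvers in the exponent. We work directly with conditions (1) and (2). The obstacle is that a single function $T_p(v,v';\cdot)$ can have superpolynomially many pieces. The following lemma is essentially due to [4]. We include a proof of the form that we need.

► **Lemma 10.** *In polynomial time, one can compute a finite set $\mathcal T$ of times that contains all jumps of the speeds and has the following property. On each closed interval $J$ into which $\mathcal T$ cuts $\mathbb R$, each finite $T_p(v,v';\cdot)$ is a minimum of affine functions of polynomial encoding length. For rational $t\in J$, one that attains the minimum can be found in polynomial time.*

**Proof.** The exit time $T_{p,e}$ of a segment $e$ is an increasing piecewise linear bijection of $\mathbb R$, with at most two breakpoints for each jump of $g_p(e,\cdot)$. For all $p$, $v$, and $e$ with the tail of $e$ reachable from $v$, and for each breakpoint $b$ of $T_{p,e}$, add to $\mathcal T$ the unique $t$ with $T_p(v,\operatorname{tail}e;t)=b$. A backward Dijkstra run finds it. Add the jumps of the speeds as well.

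Fix $p$, $v$, and $J$. On the image of $J$ under $T_p(v,\operatorname{tail}e;\cdot)$, the function $T_{p,e}$ agrees with an increasing affine function $L_e$. For a simple path $P$ from $v$ to $w$, let $L_P$ be the composition of the $L_e$ along $P$. Then $L_P\ge T_p(v,w;\cdot)$ on $J$ by induction, since for $e=(w,w')$,

$$L_e(L_P(t))\ge L_e(T_p(v,w;t))=T_{p,e}(T_p(v,w;t))\ge T_p(v,w';t).$$

Equality holds along the shortest path tree that Dijkstra's algorithm computes for $t$. ◀

On such an interval, the last inequality of (2) excludes an open convex set. Constraints of this kind are called *reverse convex*. Hillestad and Jacobsen [9] treat linear programs with one of them, and Hildebrand and Göß [8] study integer problems with several. For our purposes, a short consequence of the nerve theorem suffices.

The *nerve* of a finite family of sets is the simplicial complex of its subfamilies with nonempty intersection. If the sets are convex and relatively open in a polytope, the nerve is homotopy equivalent to their union [7, Corollary 4G.3].

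► **Lemma 11.** *Let $Q\subseteq\mathbb R^d$ be a polytope given by $q$ inequalities. Let $c_1,\dots,c_r$ be maxima of finitely many affine functions, with an oracle that returns a function attaining the maximum at any rational point of $Q$. Suppose that these inequalities, these affine functions, and a linear objective all have encoding length at most $s$. Then the objective can be minimized over*

$$X=\{x\in Q: c_i(x)\ge0\text{ for all }i\},$$

*or $X$ found to be empty, with $2^{O(q+r)}\operatorname{poly}(d,s)$ operations and oracle calls.*

**Proof.** For each nonempty face $F$ of $Q$, including $Q$ itself, let $\mathcal N_F$ be the nerve of the sets $F\cap\{c_i<0\}$, and let $Y_F=F\setminus X$ be their union. A nonempty index set $S$ belongs to $\mathcal N_F$ exactly if $\min_{x\in F}\max_{i\in S}c_i(x)<0$. This is a linear program with a separation oracle and inequalities of bounded encoding length, so it can be solved in polynomial time [6]. We can thus compute all $\mathcal N_F$ and their rational homology within the stated bound.

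We claim that $X$ is empty exactly if every $\mathcal N_F$ has the homology of a point. If $X$ is empty, then every $Y_F=F$ is contractible. Otherwise, take a minimal face $F$ that meets $X$, and a point $x\in X\cap F$. If $F$ is a vertex, $Y_F$ is empty. If not, $x$ lies in the relative interior of $F$, and $Y_F$ contains the relative boundary of $F$. Radial projection from $x$ retracts $Y_F$ onto this sphere, so $Y_F$ has nonzero reduced homology. This proves the claim.

Finally, $X$ is a finite union of polytopes whose inequalities have encoding length at most $s$. The point that minimizes first the objective and then the coordinates in order is a vertex of one of them, so it has polynomial encoding length. We determine its objective value and its coordinates one after another by bisection and continued fraction rounding. Each test adds one inequality and some equations to $Q$. ◀

► **Theorem 12.** *Under Assumption 1, for every $k\ge1$, an optimal trajectory among those with at most $k$ maneuvers can be computed in time $N^{O(k)}$.*

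**Proof.** We enumerate the following data:

- the shape;
- the segments $e_i$ and the choices between (1) and (2), omitting those for which a required $T_{p_i}$ is infinite;
- an interval between consecutive elements of $B\cap[0,U]$ for each $u_j$ and $\mu_{a_j}(u_j)$;
- an interval from Lemma 10 for each $\theta_i$, $t_i$, and $t_i'$.

There are $N^{O(k)}$ combinations. For each of them, the profile conditions, the times $\theta_i$, and the integrals $I_i$ are affine in the variables. Hence all conditions except the last inequality of (2) define a polytope with $O(k)$ variables and $O(k)$ constraints.

By Lemma 10, each of the at most $2k+1$ remaining inequalities has the form $\max_P\,(t_i'-L_P(t_i))\ge0$, and Dijkstra's algorithm provides the oracle. Lemma 11 minimizes the consumption in time $2^{O(k)}\operatorname{poly}(N,k)$. The best result over all combinations is the least consumption of a slack flight to $v^{DEST}$ that ends on level $0$. Lemma 3 turns it into an optimal trajectory. ◀

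The aircraft need not be layered here. If the tables provide a maneuver for every pair of levels, like the arcs in [2], then $k$ counts the initial climb, the step climbs, and the final descent once each.

## 5 Conclusion

We studied flight planning with free climb points, piecewise linear performance tables, and segments that are open on all levels. In steady wind, weight limits on climbs do not make this problem hard. For a layered aircraft, the best step-climb trajectory can be computed in polynomial time, and so can the best trajectory overall if spikes do not pay. All path searches take place in the horizontal network. For wind that is piecewise constant in time, the complexity is governed by the number $k$ of maneuvers, and under ETH the exponent $O(k)$ is optimal up to a constant factor.

These results do not solve the problem with the waypoint rule, which is NP-hard. For the same data and the same class of profiles, they give a lower bound on its optimum that takes both the network and the wind into account. We have not implemented the algorithms or tried to minimize the degrees of the polynomials. Traffic restrictions, including segments that are closed on some levels, lie outside our model.
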